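# Agnostic Boosting with Synthetic Labels: Privacy, Replicability and Online Learning from Any Weak Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Kanade (2009) showed that, for a fixed distribution on unlabeled examples, efficient weak agnostic learning implies efficient strong agnostic learning. We show that it implies much more. If the distribution can be sampled, then any weak agnostic learner from random examples, proper or not, can be converted in polynomial time into a learner with error $\mathrm{opt}+\epsilon$ that is both purely differentially private and replicable. It can also be converted into an online algorithm with vanishing average regret against adaptively chosen labels. Thus, for a fixed samplable marginal, the weak, strong, private, replicable and online forms of agnostic learning are computationally equivalent.

The conversions extend to smooth families of marginals, where the online algorithm need not know the base measure. We also convert improper batch learners into transductive online learners. The main tool is a conservative relabeling that, once computed, never consults the true label.

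## 1 Introduction

An agnostic learner [3] must predict nearly as well as the best member of a class $\mathcal C$, with no assumption on the labels. One often wants more: that the learner protect the privacy of its examples [4, 5], return the same hypothesis when rerun on new data [6], or keep working when an adversary chooses the labels online. Can an efficient learner be given these properties and remain efficient? For distribution-free PAC learning the answer is no. Under cryptographic assumptions, some efficiently learnable classes have no efficient online learner [7], and some have no efficient private learner [8].

Kalai and Kanade [1] and Feldman [2] showed that agnostic learning is unusually well behaved when the distribution on unlabeled examples, the *marginal*, is fixed. By changing only the labels, they boost a weak learner for one marginal to a strong learner for the same marginal. We show that relabeling can also supply privacy, replicability and online guarantees.

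There are three main results. First, any agnostic learner can be made private and replicable, with error $\mathrm{opt}+\epsilon$, given unlabeled draws from the marginal or from a distribution that dominates it. Second, any agnostic learner can be made to work online when the points are i.i.d., or drawn from adaptively chosen smooth distributions. This conversion needs no access to the underlying distribution. Third, any distribution-free agnostic learner can be made to work online on arbitrary points, provided the set of points is known in advance. All three reductions are black-box and have polynomial overhead.

The learner may be *improper*, meaning that its hypothesis need not lie in $\mathcal C$. This matters because empirical risk minimization (ERM) is intractable for most classes of interest, and the main agnostic algorithms are improper [9, 10, 11, 12]. It is also the source of the difficulty. A standard route to privacy trains "teachers" on the data, lets them label public points, and trains a "student" on those labels. But an accurate improper teacher may be far from every member of $\mathcal C$, and then the student's agnostic guarantee says nothing useful.

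We therefore pass a different guarantee from teacher to student. Lemma 1 of [1] says that a *conservative* relabeling never shrinks the gap between the current hypothesis and a competitor. That relabeling reads the true label of each example. We construct an explicit function of $x$ alone with nearly the same property. The property survives averaging, it can be handed from one labeling to the next, and it suffices for gradient ascent. Figure 1 shows the resulting procedure.

---

**Simplified Boosting with Synthetic Labels**

Inputs: a learner $A$, labeled examples, and a sampler for the marginal $\mu$.

1. Let $v=0$.
2. Repeat:
   - (a) Use $A$ to train $k$ teachers on disjoint data. Each teacher is a labeling function that is conservative for $v$.
   - (b) Label fresh points from $\mu$ by a noisy vote of the teachers. Train a student $q$ on these labels by the same method.
   - (c) Move $v$ a small step in the direction $q$.
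3. Round the average of the iterates $v$.

Figure 1: The output depends on the labeled data only through the noisy votes.

---

**Related work.** With public or shared unlabeled data, private [13] and replicable [14] agnostic learning are possible by searching a cover of $\mathcal C$, which generally takes exponential time. Block et al. [15] obtain privacy from an optimization oracle for $\mathcal C$, allowing a smooth shift between public and private data. Teacher–student methods [16, 17, 18] are efficient, but their general agnostic guarantees lose a constant factor in $\mathrm{opt}$. Racca, Sanyal and Singhal [20] recently gave efficient private agnostic learners for halfspaces under known log-concave marginals. Kalavasis et al. [21] study the computational relations between replicability and other models. To our knowledge, no earlier reduction makes an arbitrary agnostic learner private or replicable while keeping both polynomial time and error $\mathrm{opt}+\epsilon$.

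Online learning with i.i.d. points and adversarial labels was studied by Lazaric and Munos [22]. The efficient reductions we know for that model [23], for smoothed adversaries with a known base measure [24, 25], and for transductive learning [29, 30] use ERM or a proper learner. When the base measure is unknown, ERM succeeds on well-specified data [26], while the agnostic algorithms of [27, 28] construct covers of the class.

**Sources of the techniques.** Noisy voting among teachers comes from [16, 17, 19]. Our synthetic labels are a one-sided version of the simulators of [31], also known as multiaccurate predictors [32]. Casacuberta et al. [33] proved that multiaccuracy and agnostic learning are computationally equivalent; what we add is the use of such labelings to obtain stability and regret guarantees. Lemma 3 is in the spirit of Blanc and Valiant [34], and its proof is a dense-model argument [35]. The transductive algorithm combines Cover's prediction method [36] with the online booster of Brukhim et al. [37]. Its new ingredient is a potential built from the batch learner itself, related to the hybrid argument of [38].

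### 1.1 Preliminaries

Let $X$ be finite or countable, and let $\mathcal C$ be a class of functions $X\to\{-1,1\}$. For a distribution $\mathcal D$ on $X\times\{-1,1\}$, a distribution $\pi$ on $X$, and bounded functions $g,p:X\to\mathbb R$, write

$$\mathrm{cor}(g,\mathcal D)=\mathbb E_{\mathcal D}[y\,g(x)],\qquad \mathrm{cor}(\mathcal C,\mathcal D)=\sup_{c\in\mathcal C}\mathrm{cor}(c,\mathcal D),\qquad \langle g,p\rangle_\pi=\mathbb E_\pi[g(x)p(x)].$$

A Boolean classifier $h$ has error $(1-\mathrm{cor}(h,\mathcal D))/2$. We write $\mathrm{clip}_I$ for projection onto an interval $I$, and set $\mathrm{sign}(0)=1$.

**Definition 1.** *Let $A$ be an algorithm that maps $m\ge1$ labeled examples to a hypothesis $X\to[-1,1]$. It is* $\lambda$-accurate *for a marginal $\nu$ if, for every $\mathcal D$ with marginal $\nu$,*

$$\mathbb E_{S\sim\mathcal D^m}\,\mathrm{cor}(A(S),\mathcal D)\ \ge\ \mathrm{cor}(\mathcal C,\mathcal D)-\lambda .$$

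*The expectation includes the coins of $A$.*

A $(\gamma,\epsilon_0,\delta)$ *weak agnostic learner* for $\nu$ achieves correlation at least $\gamma\,\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon_0$ with probability $1-\delta$, for every $\mathcal D$ with marginal $\nu$. Theorem 1 of [1] gives a booster, independent of $\nu$, that makes $T=O(\gamma^{-2}\epsilon^{-2})$ calls to such a learner. With probability $1-4\delta T$ it achieves correlation $\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon_0/\gamma-\epsilon$. If $\delta\le\epsilon/(4T)$, the boosted learner is therefore $(\epsilon_0/\gamma+3\epsilon)$-accurate. We state our theorems for accurate learners, and they apply to weak learners through this step.

For a distribution $\mu$ on $X$, $\kappa\ge1$ and $\xi\ge0$, define the family of *smooth* marginals

$$\mathcal M(\mu,\kappa,\xi)=\{\nu:\ \nu(Z)\le\kappa\,\mu(Z)+\xi\ \text{ for all } Z\subseteq X\}.$$

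This family is convex and contains $\mu$. The setting of [1] is $\kappa=1$, $\xi=0$, where the family is $\{\mu\}$.

An algorithm is *$\alpha$-differentially private* if replacing one labeled example, both its point and its label, changes the probability of any set of outputs by a factor of at most $e^\alpha$. It is *$\rho$-replicable* if, for every $\mathcal D$, two runs with the same coins and independent samples from $\mathcal D$ have identical outputs with probability at least $1-\rho$.

In round $t$ of *online* learning, the algorithm sees $x_t$, outputs $\hat y_t\in[-1,1]$, and then sees $y_t\in\{-1,1\}$. The label may depend on everything so far, including $\hat y_t$. The *regret* is

$$\max_{c\in\mathcal C}\sum_{t=1}^T y_t\,(c(x_t)-\hat y_t).$$

This is twice the excess expected number of mistakes made by guessing a random sign with mean $\hat y_t$.

In running times, each of the following is one step: an arithmetic operation, a random draw, a call to $A$, and an evaluation of a hypothesis of $A$.

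## 2 Formal procedures and main results

Figure 2 gives the procedure that constructs synthetic labels.

---

**SYNTH**$(\mathcal D,\pi,v,L)$

Inputs: sample access to $\mathcal D$ and $\pi$, a function $v:X\to[-1,1]$, and a bound $L\ge1$. The number of iterations $R$ is a global parameter.

1. Let $p^1=0$.
2. For $r=1,\dots,R$:
   - (a) Define a distribution $\mathcal D^r$ as follows. With probability $1/2$, draw $(x,y)\sim\mathcal D$ and label $x$ by a random sign with mean $y/L$. Otherwise draw $x\sim\pi$ and label it by a random sign with mean $-p^r(x)/L$.
   - (b) Let $h^r$ be the output of $A$ on $m$ fresh examples from $\mathcal D^r$.
   - (c) Let $p^{r+1}=\mathrm{clip}_{[-L,L]}\big(p^r+\frac{L}{2\sqrt R}(h^r-v)\big)$.
3. Output $p=\frac1R\sum_{r=1}^R p^r$.

Figure 2: Constructing synthetic labels. At most $Rm$ examples are drawn from $\mathcal D$.

---

For $a_1,\dots,a_k\in[-1,1]$, the operation $\mathrm{VOTE}(a_1,\dots,a_k)$ draws a fresh uniform number from $[0,1]$. It returns $+1$ if that number is at most $\frac12+\frac1{4k}\sum_j a_j$, and $-1$ otherwise. Its mean is $\frac1{2k}\sum_j a_j$.

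---

**STABLE BOOSTER**

Inputs: labeled examples from $\mathcal D$, unlabeled draws from $\mu$, and parameters $\kappa,\epsilon,\delta,k$.

Set $R=\lceil96\kappa/\epsilon\rceil^2$, $N=\lceil10\epsilon^{-1}\ln(2/\delta)\rceil$ and $\ell=\lceil512\epsilon^{-2}\ln(8N/\delta)\rceil$.

1. For $i=1,\dots,N$, start from $v_1=0$ and do the following for $t=1,\dots,R$:
   - (a) For $j=1,\dots,k$, let $p_j=\mathrm{SYNTH}(\mathcal D,\mu,v_t,\kappa)$, using a fresh group of $Rm$ examples.
   - (b) Let $\mathcal D'$ be the distribution that draws $x\sim\mu$ and labels it $\mathrm{VOTE}(p_1(x)/\kappa,\dots,p_k(x)/\kappa)$.
   - (c) Let $q_t=2\kappa\cdot\mathrm{SYNTH}(\mathcal D',\mu,v_t,1)$.
   - (d) Let $v_{t+1}=\mathrm{clip}_{[-1,1]}\big(v_t+q_t/(2\kappa\sqrt R)\big)$.

   Then let $h_i=\mathrm{sign}\big(\frac1R\sum_{t=1}^R v_t-\theta_i\big)$, with $\theta_i$ uniform in $[-1,1]$.
2. For each $i$, take $k$ fresh examples $(x_j,y_j)$ and call $\mathrm{VOTE}(y_1h_i(x_1),\dots,y_kh_i(x_k))$ a total of $\ell$ times. The score of $h_i$ is twice the average result.
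3. Output the first $h_i$ of highest score.

Figure 3: The private and replicable booster. Examples and coins are allotted to the individual calls in advance.

---

The booster calls VOTE at most

$$Q=N(R^2m+\ell)=m\cdot\mathrm{poly}(\kappa,1/\epsilon,\log(1/\delta))$$

times.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $\xi\le\epsilon/24$ and $\lambda\le\epsilon/(72\kappa)$. Suppose that $A$ is $\lambda$-accurate for every marginal in $\mathcal M=\mathcal M(\mu,\kappa,\xi)$. For $k\ge Q$, STABLE BOOSTER uses at most $kQ$ labeled examples and $\mathrm{poly}(k)$ steps, and has the following properties.*

- *(a) If the marginal of $\mathcal D$ is in $\mathcal M$, then with probability at least $1-\delta$ the output satisfies $\mathrm{cor}(h,\mathcal D)\ge\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon$.*
- *(b) It is $(2Q/k)$-differentially private. This holds for every fixed outcome of the draws from $\mu$, and whether or not $A$ is accurate.*
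- *(c) It is $(Q/\sqrt k)$-replicable, where the draws from $\mu$ count among its coins.*

Thus $O(Q^2/\alpha)$ labeled examples suffice for $\alpha$-privacy with $\alpha\le1$, and $O(Q^3/\rho^2)$ suffice for $\rho$-replicability. By (b), a public unlabeled sample can replace the sampler for $\mu$.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\xi\le\epsilon/24$ and $\lambda\le\epsilon^2/(500\kappa^2)$. Suppose that $A$ is $\lambda$-accurate for every marginal in $\mathcal M=\mathcal M(\mu,\kappa,\xi)$. Suppose also that $|X|$, $|\mathcal C|$ and the number of hypotheses that $A$ can output are at most $2^s$, where $s\ge1$.*

*There is an online algorithm, with no access to $\mu$, that takes $\mathrm{poly}(m,s,\kappa,1/\epsilon)$ steps per round and has the following guarantee. If each $x_t$ is drawn from an adaptively chosen $\nu_t\in\mathcal M$, and the labels are arbitrary, then its expected regret over $T$ rounds is at most*

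$$\epsilon T+\mathrm{poly}(m,s,\kappa,1/\epsilon).$$

**Theorem 3.** *Let $x_1,\dots,x_T$ be any points, given in advance, and suppose that $A$ is $\lambda$-accurate for the uniform distribution on this list. An adversary presents each entry once, choosing the order and the labels adaptively. There is an online algorithm that takes $\mathrm{poly}(m,T)$ steps and has expected regret at most $\lambda T+m+3$.*

## 3 Analysis of the algorithms

We first show that SYNTH produces a nearly conservative labeling. Theorem 1 follows by applying this fact to the teachers and then to the student. Theorem 2 needs one more lemma, because adaptively labeled examples are not i.i.d. Theorem 3 uses a separate potential argument.

### 3.1 Conservative synthetic labels

We use the standard bound for gradient ascent [39] in one dimension.

**Lemma 1.** *Let $I\subseteq[-L,L]$ be a closed interval containing $0$, and let $g_1,\dots,g_R\in[-G,G]$. Put $\eta=L/(G\sqrt R)$, $z_1=0$ and $z_{r+1}=\mathrm{clip}_I(z_r+\eta g_r)$. Then every $z\in I$ satisfies*

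$$\frac1R\sum_{r=1}^R g_r(z-z_r)\le\frac{LG}{\sqrt R}.$$

*Proof.* Clipping does not increase the distance to $z$, so $(z-z_{r+1})^2\le(z-z_r)^2-2\eta g_r(z-z_r)+\eta^2G^2$. Summing gives $\sum_r g_r(z-z_r)\le L^2/(2\eta)+\eta G^2R/2=LG\sqrt R$. □

**Definition 2.** *Given $\mathcal D$, $\pi$ and $v$, the* deficit *of a bounded function $p:X\to\mathbb R$ is*

$$\mathrm{def}(p)=\sup_{c\in\mathcal C}\big\{\mathrm{cor}(c-v,\mathcal D)-\langle c-v,p\rangle_\pi\big\}.$$

If the deficit is small, then any $c$ that beats $v$ on the true labels beats it by almost as much on the synthetic labels $p$. The deficit is a convex function of $p$.

**Lemma 2.** *Let $\mathcal D$ have marginal $\nu$, and suppose that $A$ is $\lambda$-accurate for $(\nu+\pi)/2$. Let $p=\mathrm{SYNTH}(\mathcal D,\pi,v,L)$, and let $u=\big|\frac1R\sum_r h^r-v\big|$, a function with values in $[0,2]$. Then, in expectation over the run,*

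$$\mathbb E\,\mathrm{def}(p)\le2L\big(\lambda+R^{-1/2}\big)+\mathbb E\big[\,\mathbb E_\nu u-L\,\mathbb E_\pi u\,\big].$$

*Proof.* The distribution $\mathcal D^r$ has marginal $(\nu+\pi)/2$, and every bounded $g$ satisfies

$$2L\,\mathrm{cor}(g,\mathcal D^r)=\mathrm{cor}(g,\mathcal D)-\langle g,p^r\rangle_\pi .$$

In particular $\mathrm{def}(p^r)=2L\big(\mathrm{cor}(\mathcal C,\mathcal D^r)-\mathrm{cor}(v,\mathcal D^r)\big)$. Applying Definition 1 conditionally on $p^r$ gives

$$\mathbb E\,\mathrm{def}(p^r)\le2L\lambda+\mathbb E\big[\mathrm{cor}(h^r-v,\mathcal D)-\langle h^r-v,p^r\rangle_\pi\big].\tag{1}$$

Let $g=\frac1R\sum_r(h^r-v)$, so that $u=|g|$. Apply Lemma 1 at each $x$, with $G=2$ and $z=L\,\mathrm{sign}(g(x))$, and average over $x\sim\pi$. This yields

$$\frac1R\sum_r\langle h^r-v,p^r\rangle_\pi\ge L\,\mathbb E_\pi u-\frac{2L}{\sqrt R}.$$

Also $\mathrm{cor}(g,\mathcal D)\le\mathbb E_\nu u$. Now average (1) over $r$ and use the convexity of the deficit. □

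### 3.2 Privacy and replicability

*Proof of Theorem 1.* The number of labeled examples is at most $N(R^2mk+k)\le kQ$. Each function in the algorithm is evaluated at a point by replaying its updates there and storing the intermediate values. So the number of steps is polynomial.

**(a) Accuracy.** Let $\nu\in\mathcal M$ be the marginal of $\mathcal D$, and put $\Delta=2\kappa(\lambda+R^{-1/2})$. Fix $i$ and $t$, and condition on $v_t$. Deficits below are with respect to $(\mathcal D,\mu,v_t)$.

Taking $Z=\{x:\nu(x)>\kappa\mu(x)\}$ in the definition of $\mathcal M$ shows that $\mathbb E_\nu u-\kappa\,\mathbb E_\mu u\le2\xi$ for every $u:X\to[0,2]$. Since $(\nu+\mu)/2\in\mathcal M$, Lemma 2 gives $\mathbb E\,\mathrm{def}(p_j)\le\Delta+2\xi$. By convexity, the same bound holds for $\bar p=\frac1k\sum_j p_j$.

Now condition on the teachers. The distribution $\mathcal D'$ has marginal $\mu$, and $\mathrm{cor}(g,\mathcal D')=\langle g,\bar p\rangle_\mu/(2\kappa)$. Apply Lemma 2 to the student, for whom $L=1$ and the last term vanishes. Multiplying by $2\kappa$ gives

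$$\mathbb E\sup_{c\in\mathcal C}\langle c-v_t,\ \bar p-q_t\rangle_\mu\le2\Delta .$$

Since $\mathrm{def}(q_t)\le\mathrm{def}(\bar p)+\sup_c\langle c-v_t,\bar p-q_t\rangle_\mu$, we obtain

$$\mathbb E\,\mathrm{def}(q_t)\le3\Delta+2\xi.\tag{2}$$

Lemma 1, applied at each $x$ with $I=[-1,1]$, $G=2\kappa$ and $z=c(x)$, shows that $\frac1R\sum_t\langle c-v_t,q_t\rangle_\mu\le2\kappa/\sqrt R$ for all $c\in\mathcal C$. The mean of $h_i(x)$ over $\theta_i$ is $\frac1R\sum_t v_t(x)$. Together with (2), these facts give

$$\mathrm{cor}(\mathcal C,\mathcal D)-\mathbb E\,\mathrm{cor}(h_i,\mathcal D)\le6\kappa\lambda+\frac{8\kappa}{\sqrt R}+2\xi\le\frac\epsilon4 .$$

The variable $2+\mathrm{cor}(\mathcal C,\mathcal D)-\mathrm{cor}(h_i,\mathcal D)$ is nonnegative. By Markov's inequality it exceeds $2+\epsilon/2$ with probability at most $(2+\epsilon/4)/(2+\epsilon/2)\le1-\epsilon/10$. The $N$ repetitions are independent. So, except with probability $\delta/2$, some $h_i$ has correlation at least $\mathrm{cor}(\mathcal C,\mathcal D)-\epsilon/2$.

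For Step 2 we use Hoeffding's inequality and $k\ge\ell$. The empirical correlation of $h_i$ is within $\epsilon/8$ of its true correlation, and the score is within $\epsilon/8$ of the empirical correlation, each except with probability $\delta/(4N)$. Hence, except with probability $\delta/2$, all scores are correct to within $\epsilon/4$. The selection then loses at most a further $\epsilon/2$.

**(b) Privacy.** Fix the draws from $\mu$ and all coins except the uniform numbers used by VOTE. The output is now a function of the sequence of vote results. Each $v_t$ and each $h_i$ is a function of the results that precede it.

Take two data sets that differ in one example, and fix the results before some vote. The $j$th argument of that vote depends on the data only through the $j$th of $k$ disjoint groups. So the two lists of arguments differ in at most one position, and the probabilities of either result differ by at most $1/(2k)$. These probabilities are at least $1/4$, so their ratio is at most $1+2/k$.

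It follows that the probabilities of any full sequence of results have ratio at most $(1+2/k)^Q\le e^{2Q/k}$. Summing over sequences and averaging over the fixed coins proves the claim.

**(c) Replicability.** Fix the same randomness as in (b). Call one iteration of Steps 1(a)–(d), or the scoring of one $h_i$, a *stage*. Condition on the history of both runs before a stage, and suppose that all their votes have agreed so far. The runs then hold the same $v_t$ or $h_i$, and the examples for this stage are fresh.

Consider one vote of the stage. In Step 1 its point $x$ is one of the fixed draws from $\mu$. Its arguments $a_1,\dots,a_k$ and $a'_1,\dots,a'_k$ in the two runs are $2k$ independent variables in $[-1,1]$, and $a_j$ has the same distribution as $a'_j$. Hence $\mathbb E|\sum_j(a_j-a'_j)|\le\sqrt{2k}$.

The two runs use the same uniform number for this vote, so the results differ with probability at most $\sqrt{2k}/(4k)\le1/\sqrt k$. A union bound over the first stage with a disagreement, and over its votes, shows that all results agree with probability at least $1-Q/\sqrt k$. In that case the outputs are identical. □

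### 3.3 Online learning with smooth marginals

The online algorithm runs $A$ on empirical distributions, which generally lie far outside $\mathcal M$. The next lemma shows that $A$ still works on them, however they are labeled.

**Lemma 3.** *Suppose that $|X|,|\mathcal C|\le2^s$, and let $\tau\in(0,1)$. There is a family $\mathcal G$ of functions $X\to[-1,1]$, depending only on $A$, $\mathcal C$ and $\tau$, with $\ln|\mathcal G|=O(ms^2/\tau^2)$ and the following property. If $A$ is $\lambda$-accurate for $\nu$, and $|\mathbb E_{\hat\nu}g-\mathbb E_\nu g|\le\tau$ for all $g\in\mathcal G$, then $A$ is $(\lambda+3(m+2)\tau)$-accurate for $\hat\nu$.*

*Proof.* For labeled examples $z_i=(x_i,y_i)$, define

$$F(z_0,\dots,z_m)=\mathbb E\big[y_0\cdot A(z_1,\dots,z_m)(x_0)\big],$$

where the expectation is over the coins of $A$. The expected correlation of $A$ on $\mathcal D$ is $\mathbb E_{\mathcal D^{m+1}}F$.

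Let $\mathcal F$ consist of the functions of one example obtained by fixing all but one argument of $F$, the functions $(x,y)\mapsto y\,c(x)$ for $c\in\mathcal C$, and the negations of all these. Then $\ln|\mathcal F|=O(ms)$. For $\phi\in\mathrm{conv}(\mathcal F)$, put $\phi^+(x)=\max_y\phi(x,y)$.

Let $d=\lfloor2\tau^{-2}\ln(4|X|)\rfloor+1$. Every $\phi\in\mathrm{conv}(\mathcal F)$ is within $\tau$, everywhere, of an average $\tilde\phi$ of $d$ members of $\mathcal F$. To see this, sample the members from the convex combination and apply Hoeffding's inequality at each of the $2|X|$ examples. Let $\mathcal G$ consist of $\tilde\phi^+$ for all such averages. It has the stated size, and the hypothesis on $\hat\nu$ gives $\mathbb E_{\hat\nu}\phi^+\le\mathbb E_\nu\phi^++3\tau$ for every $\phi\in\mathrm{conv}(\mathcal F)$.

Now let $\hat{\mathcal D}$ be any distribution with marginal $\hat\nu$. For each $\phi\in\mathrm{conv}(\mathcal F)$,

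$$\mathbb E_{\hat{\mathcal D}}\phi\le\mathbb E_{\hat\nu}\phi^+\le\mathbb E_\nu\phi^++3\tau=\max_{\mathcal D}\mathbb E_{\mathcal D}\phi+3\tau,$$

where $\mathcal D$ ranges over the compact convex set of distributions with marginal $\nu$. By the minimax theorem, a single such $\mathcal D$ satisfies $\mathbb E_{\hat{\mathcal D}}\phi-\mathbb E_{\mathcal D}\phi\le3\tau$ for all $\phi\in\mathcal F$. As $\mathcal F$ is closed under negation, this bound holds in absolute value.

Thus $|\mathrm{cor}(\mathcal C,\hat{\mathcal D})-\mathrm{cor}(\mathcal C,\mathcal D)|\le3\tau$. Switching the arguments of $F$ from $\mathcal D$ to $\hat{\mathcal D}$ one at a time changes the expectation of $F$ by at most $3(m+1)\tau$ in total. The accuracy of $A$ on $\mathcal D$ now gives the claim. □

*Proof of Theorem 2.* Set

$$J=\lceil36\kappa/\epsilon\rceil,\qquad L=\kappa J,\qquad R=\lceil18L/\epsilon\rceil^2,\qquad \tau=\frac{\epsilon}{42L(m+2)},\qquad \beta=\frac{\epsilon}{24L}.$$

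Note that $L\le37\kappa^2/\epsilon$. We divide $T_0=JRB$ rounds into $J$ epochs, each made of $R$ blocks of $B$ rounds, with $B$ chosen below. It suffices to bound the expected regret over these rounds by $\epsilon T_0$. Restarting every $T_0$ rounds then gives the bound $\epsilon T+2T_0$.

**The algorithm.** Predict $0$ throughout epoch 1. At the start of epoch $e\ge2$, set $v=0$, and let $\hat\pi_e$ be the empirical distribution of all points from earlier epochs. During block $b$, predict with the current function $v=v_b$. At the end of the block, let $\hat{\mathcal D}_b$ be the empirical distribution of its labeled examples, and compute

$$p_b=\mathrm{SYNTH}(\hat{\mathcal D}_b,\hat\pi_e,v_b,L),\qquad v\leftarrow\mathrm{clip}_{[-1,1]}\big(v_b+p_b/(L\sqrt R)\big).$$

Let $\mathrm{def}_b$ be the deficit of $p_b$ with respect to $(\hat{\mathcal D}_b,\hat\pi_e,v_b)$. The regret against $c$ in block $b$ is

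$$B\,\mathrm{cor}(c-v_b,\hat{\mathcal D}_b)\le B\big(\langle c-v_b,p_b\rangle_{\hat\pi_e}+\mathrm{def}_b\big).$$

By Lemma 1, the inner products in one epoch sum to at most $L\sqrt R$. Therefore

$$\frac{\text{regret}}{T_0}\le\frac2J+\frac L{\sqrt R}+\frac1{JR}\sum_b\mathrm{def}_b,\tag{3}$$

where the sum is over the blocks after epoch 1.

**Empirical distributions.** Consider the function $u$ of Lemma 2 in any call to SYNTH. It is determined by the at most $R^2$ hypotheses that $A$ has returned during the current epoch. So it belongs to a fixed family $\mathcal V$ of size at most $R\cdot2^{sR^2}$.

Let $\hat\nu_b$ be the marginal of $\hat{\mathcal D}_b$. Let $\bar\nu_b$ be the average of $\nu_t$ over block $b$, and let $\pi_e$ be the average of $\nu_t$ over the epochs before $e$. Both $\bar\nu_b$ and $\pi_e$ lie in $\mathcal M$.

Call block $b$ *good* if $|\mathbb E_{\hat\nu_b}g-\mathbb E_{\bar\nu_b}g|\le\tau$ for every $g\in\mathcal G\cup\mathcal V$. The variables $g(x_t)-\mathbb E_{\nu_t}g$ are martingale differences bounded by 2. By Azuma's inequality, the probability that some block is not good is at most

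$$2JR\,|\mathcal G\cup\mathcal V|\,e^{-B\tau^2/8}.$$

Choose $B=\mathrm{poly}(m,s,\kappa,1/\epsilon)$ to make this at most $\beta$.

**The past covers most of the present.** Let $\nu'_t=\min(\nu_t,\kappa\mu)$ pointwise. This truncation removes mass at most $\xi$ from $\nu_t$. Let $\bar\nu'_b$ and $\omega_e$ be the averages of $\nu'_t$ over block $b$ and over epoch $e$, and define

$$U_e=\Big\{x:\ \sum_{e'<e}\omega_{e'}(x)<\mu(x)\Big\}.$$

For each $x$, the epochs with $x\in U_e$ form an initial segment. Over that segment the values $\omega_e(x)$ sum to at most $(1+\kappa)\mu(x)$, because the last is at most $\kappa\mu(x)$ and the others sum to less than $\mu(x)$. Hence, on every run,

$$\sum_e\omega_e(U_e)\le1+\kappa.\tag{4}$$

If block $b$ lies in epoch $e\ge2$ and $x\notin U_e$, then

$$\bar\nu'_b(x)\le\kappa\mu(x)\le\kappa(e-1)\pi_e(x)\le L\,\pi_e(x).$$

So every $u:X\to[0,2]$ satisfies

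$$\mathbb E_{\bar\nu_b}u-L\,\mathbb E_{\pi_e}u\le2\xi+2\bar\nu'_b(U_e).\tag{5}$$

**Bounding the deficits.** Condition on the history up to the end of block $b$, just before SYNTH is called. Suppose that all blocks so far are good. Then $(\hat\nu_b+\hat\pi_e)/2$ is within $\tau$ of $(\bar\nu_b+\pi_e)/2\in\mathcal M$ on every member of $\mathcal G$, so Lemma 3 applies to it. For $u\in\mathcal V$, replacing $\bar\nu_b,\pi_e$ by $\hat\nu_b,\hat\pi_e$ in (5) costs at most $(1+L)\tau$. Lemma 2 therefore bounds the conditional expectation of $\mathrm{def}_b$ by

$$2L\big(\lambda+3(m+2)\tau+R^{-1/2}\big)+(1+L)\tau+2\xi+2\bar\nu'_b(U_e).$$

If some block so far is not good, we use $\mathrm{def}_b\le2+2L\le4L$ instead. Substituting into (3) and using (4),

$$\frac{\mathbb E[\text{regret}]}{T_0}\le\frac{4+2\kappa}J+\frac{3L}{\sqrt R}+2L\lambda+7L(m+2)\tau+2\xi+4L\beta .$$

Each of the six terms is at most $\epsilon/6$. □

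### 3.4 Transductive online learning

With arbitrary points, the past need not cover the present. Instead we use the expected performance of $A$ as a potential.

For $z\in[-1,1]^T$, draw independent signs $Y_i$ with means $z_i$, and independent uniform indices $i_0,\dots,i_m\in\{1,\dots,T\}$. Define

$$\Psi(z)=\mathbb E\big[\,Y_{i_0}\cdot A\big((x_{i_1},Y_{i_1}),\dots,(x_{i_m},Y_{i_m})\big)(x_{i_0})\,\big].$$

**Lemma 4.** *Under the hypothesis of Theorem 3, $\Psi$ is multilinear, and for all $z$, $i$ and $c\in\mathcal C$,*

$$T\,\Psi(z)\ge\sum_i z_i\,c(x_i)-\lambda T,\qquad T\,\Psi(0)\le m,\qquad T\,|\partial_i\Psi(z)|\le m+1 .$$

*Proof.* Multilinearity follows from the independence of the $Y_i$. For the first inequality, condition on $Y$ and apply Definition 1 to the uniform distribution on the pairs $(x_i,Y_i)$.

For the second, note that at $z=0$ the sign $Y_{i_0}$ is fair and independent of the hypothesis unless $i_0\in\{i_1,\dots,i_m\}$. That event has probability at most $m/T$.

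For the third, $\partial_i\Psi$ is half the change in $\Psi$ when $z_i$ goes from $-1$ to $1$. This change affects the experiment only if index $i$ is drawn, which has probability at most $(m+1)/T$. □

*Proof of Theorem 3.* Let $G=m+2$ and $K=(GT)^2$. Maintain vectors $z^1,\dots,z^K\in[-1,1]^T$, initially zero. When entry $i$ is presented, do the following.

1. For each $j$, compute an estimate $a_{ij}\in[-(m+1),m+1]$ of $T\,\partial_i\Psi(z^j)$.
2. Predict $\hat y_i=\mathrm{clip}_{[-1,1]}(\bar a_i)$, where $\bar a_i=\frac1K\sum_j a_{ij}$.
3. On seeing $y_i$, let $w_{i1}=0$ and $w_{i,j+1}=\mathrm{clip}_{[0,1]}\big(w_{ij}+(1-y_ia_{ij})/(G\sqrt K)\big)$. Set $z^j_i=w_{ij}y_i$ for each $j$.

Each estimate is obtained by simulating the experiment that defines $\Psi$, with $z_i=1$ and with $z_i=-1$. By Hoeffding's inequality, $\mathrm{poly}(m,T)$ simulations make all the estimates correct to within $1/T$, except with probability $1/(2T)$. The regret never exceeds $2T$, so failure adds at most 1 to its expectation. Assume from now on that the estimates are correct.

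Apply Lemma 1 to Step 3, comparing with the better of $w=0$ and $w=1$. Since $G/\sqrt K=1/T$,

$$1-y_i\hat y_i\le\max(0,\,1-y_i\bar a_i)\le\frac1K\sum_j w_{ij}(1-y_ia_{ij})+\frac1T.\tag{6}$$

Now fix $j$ and $c\in\mathcal C$. When entry $i$ is presented, coordinate $i$ of $z^j$ moves from $0$ to $w_{ij}y_i$. By multilinearity, $\Psi(z^j)$ changes by exactly $w_{ij}y_i\,\partial_i\Psi(z^j)$. These changes telescope, so Lemma 4 gives

$$\sum_i w_{ij}y_ia_{ij}\ \ge\ T\big(\Psi(z^j_{\rm final})-\Psi(0)\big)-1\ \ge\ \sum_i w_{ij}y_i\,c(x_i)-\lambda T-m-1.$$

Since $w_{ij}\le1$ and $1-y_ic(x_i)\ge0$, it follows that

$$\sum_i w_{ij}(1-y_ia_{ij})\le\sum_i\big(1-y_ic(x_i)\big)+\lambda T+m+1.$$

Average this over $j$ and combine it with (6), summed over $i$. The regret against every $c$ is at most $\lambda T+m+2$. Adding the contribution of failure proves the theorem. □

## 4 Applications

### 4.1 Five equivalent problems for a fixed marginal

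**Corollary 1.** *Let $\mu_n$ be polynomial-time samplable distributions on $\{0,1\}^n$, and let $\log|\mathcal C_n|\le\mathrm{poly}(n)$. The following are equivalent. Here "efficient" means polynomial time in $n$ and in the reciprocals of the accuracy, confidence, privacy and replicability parameters.*

1. *For every $\lambda$ and $\delta$ there is an efficient $(\gamma,\gamma\lambda,\delta)$ weak agnostic learner for $\mu_n$, with $1/\gamma\le\mathrm{poly}(n,1/\lambda)$.*
2. *For every $\lambda$ there is an efficient $\lambda$-accurate learner for $\mu_n$.*
3. *There is an efficient differentially private learner with error $\mathrm{opt}+\epsilon$ under $\mu_n$.*
4. *There is an efficient replicable learner with error $\mathrm{opt}+\epsilon$ under $\mu_n$.*
5. *There is an online algorithm, efficient in each round, with expected regret $\epsilon T+\mathrm{poly}(n,1/\epsilon)$ when the points are i.i.d. from $\mu_n$ and the labels are adversarial.*

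*Proof.* Statement 1 implies 2 by [1]. Statement 2 implies 3, 4 and 5 by Theorems 1 and 2 with $\kappa=1$ and $\xi=0$. In Theorem 2 we may take $s$ polynomial, because an efficient learner has outputs of polynomial length. Statements 3 and 4 each imply 1 with $\gamma=1$.

To derive 2 from 5, run the online algorithm on i.i.d. examples from $\mathcal D$, with $T$ polynomial and large enough that the expected regret is at most $2\epsilon T$. Output its prediction rule from a uniformly random round, with the coins of that round fixed. This learner is $2\epsilon$-accurate. □

### 4.2 Parities, disjunctions and halfspaces

Improper distribution-free agnostic learners on $\{0,1\}^n$ are known with the following running times, at any constant accuracy.

| Class | Time |
|---|---|
| Parities [10] | $2^{O(n/\log n)}$ |
| Disjunctions [11] | $2^{\tilde O(n^{1/3})}$ |
| Halfspaces, and functions of a fixed number of them [12] | $2^{O(n/\log\log n)}$ |

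These learners satisfy the hypotheses of our theorems for every $\mu$ and every list of points. Polynomial overhead preserves the form of each bound. So, with the other parameters constant, each class can be learned within the stated time privately and replicably under any marginal that can be sampled. Each can also be learned online to any constant average regret, against a smooth adversary or transductively, with a horizon and running time of the stated form.

For parities these conclusions cannot come from the usual simulation of statistical queries, since statistical query algorithms need exponential time [40].

### 4.3 Synthetic data and proper learning

Suppose that $A$ is $\lambda$-accurate on $\mathcal M$. We get a $2\lambda$-accurate learner for $\mathcal C\cup-\mathcal C$ as follows. Run $A$ on the given labels and on their negations, negate the second output, and keep the better of the two on $\lceil4/\lambda^2\rceil$ fresh examples.

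Run Steps 1(a)–(c) of Figure 3 once with this learner and $v=0$. By (2), the resulting function $q$ satisfies

$$\mathbb E\sup_{c\in\mathcal C}\big|\mathrm{cor}(c,\mathcal D)-\langle c,q\rangle_\mu\big|\le\zeta,\qquad\text{where }\ \zeta=6\kappa\big(2\lambda+R^{-1/2}\big)+2\xi .$$

The proofs of parts (b) and (c) of Theorem 1 show that $q$ is private and replicable. Labeling points from $\mu$ by signs with mean $q(x)/(2\kappa)$ then gives unlimited synthetic examples. They approximately preserve every correlation with $\mathcal C$, up to the known factor $2\kappa$.

If $A$ is proper, running it on these examples returns a member of $\mathcal C$ whose expected correlation on $\mathcal D$ is at least $\mathrm{cor}(\mathcal C,\mathcal D)-2\zeta-2\kappa\lambda$. Using $N$ independent such outputs as the candidates $h_i$ shows that Theorem 1 can also preserve properness, after a change of constants.

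## 5 Conclusion

Over a fixed samplable marginal, a weak agnostic learner already suffices for private, replicable and online learning in polynomial time. It need not be proper, minimize an empirical loss, or use statistical queries.

The polynomials in our reductions are large, and we have not tried to optimize them. In particular, Theorem 2 does not attain the $\sqrt T$ regret that is possible without computational limits. It would also be interesting to know whether the quadratic dependence on $m$ in the private sample complexity is necessary for a black-box reduction.

## References

[1] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[2] V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

[3] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

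[5] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.

[6] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[7] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Computing*, 1994.

[8] M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. *TCC*, 2016.

[9] A. T. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *FOCS*, 2005.

[10] A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. *STOC*, 2008.

[11] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

[12] H. Esfandiari and M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

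[13] N. Alon, R. Bassily, and S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.

[14] M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. Preprint, 2025.

[15] A. Block, M. Bun, R. Desai, A. Shetty, and Z. S. Wu. Oracle-efficient differentially private learning with public data. *NeurIPS*, 2024.

[16] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, and K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.

[17] R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning. *NeurIPS*, 2018.

[18] C. Liu, Y. Zhu, K. Chaudhuri, and Y.-X. Wang. Revisiting model-agnostic private learning: faster rates and active learning. *JMLR*, 2021.

[19] C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.

[20] G. Racca, A. Sanyal, and V. Singhal. Privacy for free in efficient agnostic halfspace learning. arXiv:2611.05208.

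[21] A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou. On the computational landscape of replicable learning. *NeurIPS*, 2024.

[22] A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

[23] C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. *COLT*, 2024.

[24] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

[25] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. *NeurIPS*, 2022.

[26] A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.

[27] M. Blanchard. Agnostic smoothed online learning. *STOC*, 2025.

[28] M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

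[29] S. Kakade and A. T. Kalai. From batch to transductive online learning. *NIPS*, 2005.

[30] N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *NIPS*, 2011.

[31] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[32] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[33] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346.

[34] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[35] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[36] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

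[37] N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. *NeurIPS*, 2020.

[38] P. Kothari and R. Livni. Agnostic learning by refuting. arXiv:1709.03871.

[39] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[40] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
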